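# Reinforcement Learning in Robust Markov Decision Processes with Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that acts along a single trajectory may be unable to undo its mistakes, and an adversary that controls some transitions can try to lure it into one. We ask whether this can make a learnable problem unlearnable. We consider finite average-reward MDPs with known rewards and a compact convex uncertainty set for each state-action pair, with no assumption on the chain structure. We show that if sublinear expected regret is achievable whenever all transitions are stochastic, then it is also achievable, against the minimax gain, when unknown transitions are adversarial. For an unknown horizon this holds for each initial state separately. For a known horizon it holds when learning is required from every initial state, and we characterize the learnable uncertainty sets exactly. If the sets from which the transitions are actually chosen are polytopes, the regret after $\tau$ steps is $\tilde O(\sqrt\tau)$, with constants that depend on the instance.

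## 1 Introduction

A robust Markov decision process (MDP) specifies each transition distribution only up to an uncertainty set. Lim et al. [2013] introduced a learning problem in which some state-action pairs follow fixed unknown distributions, while an adversary controls the others. The learner is not told which pairs are which. For the average-reward criterion they obtain regret $\tilde O(\sqrt\tau)$, assuming that the MDP is communicating and unichain whatever the adversary chooses.

Under this assumption every mistake can be repaired. It excludes a machine that can break for good, an option that can be exercised only once, and a road that can close. Once such traps are allowed, some uncertainty sets cannot be learned even without an adversary. This leads to our question: *can adversarial transitions make a learnable collection of uncertainty sets unlearnable?*

There is reason to expect so. In a stochastic world, a learner may take an irreversible step because its observations show that the step is safe. An adversary can manufacture those observations and change its behavior afterwards. The stochastic check of Lim et al. would detect the change too late.

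We show that the answer is nevertheless no, in two settings.

- **Unknown horizon.** From any fixed initial state, a learner for the stochastic problem can be converted into a learner for the adversarial problem (Theorem 1).
- **Known horizon.** When every initial state is allowed, the two problems are learnable under exactly the same condition on the end components (Theorem 2).

In both settings, sublinear regret without an adversary, at any rate, implies regret $\tilde O(\sqrt\tau)$ with one, provided that the sets from which transitions are chosen are polytopes. The results also allow the adversary to be confined to unknown convex subsets of the given sets.

These results concern learnability and the dependence on $\tau$. The constants depend on the instance, and the algorithms are not computationally efficient.

Section 2 reviews related work and Section 3 describes the model. Sections 4 and 5 treat the two settings. The proofs are in the appendices.

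## 2 Related work

Regret bounds for stochastic average-reward MDPs usually assume a communicating or weakly communicating model [Jaksch et al., 2010, Zamir et al., 2026]. Results for stochastic games impose connectivity conditions and let the learner observe the opponent's actions [Brafman and Tennenholtz, 2002, Wei et al., 2017]. Appel and Kosoy [2025] and Liu et al. [2026] obtain square-root regret against an unobserved adversary with unknown powers. Their problems are episodic, so every mistake is erased by a reset.

Work on self-optimizing policies asks which classes of environments can be learned along one trajectory [Hutter, 2002, Ryabko and Hutter, 2008]. In verification, traps are studied for MDPs with a known transition graph [Křetínský et al., 2018] and for finitely many candidate MDPs [Raskin and Sankur, 2014, Bordais and Raskin, 2026]. In these verification models the transitions are fixed throughout the run. We know of no earlier result that transfers learnability to adversarial transitions in the presence of traps.

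We use several existing ideas. End components are from de Alfaro [1997]. Treating unfamiliar transitions optimistically follows Brafman and Tennenholtz [2002]. Running a policy until it falls short of an optimistic target is close to the method of Azar et al. [2013]. The existence of optimal stationary policies and strong duality for average-reward robust MDPs with compact convex sets are due to Grand-Clément et al. [2023], and we prove the versions that we need. Our sure exits are related to the never-worse relation, which Le Roux and Pérez [2018] showed to be coNP-complete.

## 3 Problem setting

There are $S$ states, each with at most $A$ actions. Every state-action pair $z=(s,a)$ has a known reward $r(z)\in[0,1]$ and a known nonempty compact convex set $\mathcal U(z)$ of next-state distributions. An *edge* $(z,s')$ is a pair together with a next state. We write $qh$ for $\sum_{s'}q(s')h(s')$ and $\mathrm{sp}(h)$ for $\max h-\min h$. Distances between distributions are in the 1-norm. A *policy* is stationary and deterministic, whereas a *learner* may use randomization and the whole history.

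An *instance* $\mathcal V$ assigns a nonempty compact convex set $\mathcal V(z)\subseteq\mathcal U(z)$ to every pair. It is unknown to the learner. At step $t$ the learner chooses a pair $z_t$ at the current state $s_t$. The adversary sees the history and $z_t$ and chooses $q_t\in\mathcal V(z_t)$. Then $s_{t+1}$ is drawn from $q_t$, and the learner observes only $s_{t+1}$.

We call an instance

- *stochastic* if every $\mathcal V(z)$ is a single point;
- *mixed* if every $\mathcal V(z)$ is a single point or all of $\mathcal U(z)$, as in Lim et al. [2013];
- *polyhedral* if every $\mathcal V(z)$ is a polytope.

If the sets $\mathcal U(z)$ are polytopes, all mixed instances are polyhedral.

For a transition kernel $P=(P_z)$, let $g_P(s)$ be the optimal average reward, or gain, from $s$. A pair $z=(s,a)$ is *gain-preserving in $P$* if $P_zg_P=g_P(s)$.

A *family* $\mathcal R$ assigns an arbitrary nonempty set of distributions to every pair. We write $P\in\mathcal R$ if $P_z\in\mathcal R(z)$ for all $z$, and set $g_{\mathcal R}(s)=\inf_{P\in\mathcal R}g_P(s)$. The minimax gain of the instance is $g^*=g_{\mathcal V}$. It is at least the worst-case gain of every policy, and it may depend on the state. The regret from $s_1$ is

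$$\Delta(\tau)=\tau g^*(s_1)-\inf_{\text{adversary}}\mathbb E\sum_{t=1}^{\tau}r(z_t).$$

We use expectations because chance alone can send even an optimal policy into a trap. The regret is *sublinear* if $\limsup_\tau\Delta(\tau)/\tau\le0$. Constants in $O(\cdot)$ may depend on $\mathcal U$, $r$ and the instance, but never on the adversary.

### 3.1 Challenges of irreversible transitions

By an *arm* we mean an action with reward 0 that leads, with unknown probabilities, to one of two auxiliary states. These pay 0 and 1 and return immediately. The gain of an arm can be any number in $[0,1/2]$.

**A bridge.** An island and a mainland each have an arm. One can always move from the mainland to the island. The only way back is a bridge that works with an unknown probability, possibly zero.

From the mainland, the stochastic problem is unlearnable, since a visit to the island is necessary in one instance and ruinous in another. From the island it is learnable. The learner tries the bridge infinitely often, with vanishing frequency, and after one success it knows that it can travel freely.

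An adversary can let the bridge work, lure the learner back, and then close the bridge and spoil the island's arm. But this adversary could have done the same at the start. The learner loses only what the adversary gave away by opening the bridge. We will show that this accounting holds in general. The difficulty is that chance also moves the learner to better states. Those gains must be kept, and the learner cannot tell them from gifts.

**Retirement.** A state has an arm and an action that leads to an absorbing state with reward $1/4$. If the arm is poor, a learner that does not know the horizon must retire after some finite history. That history is also possible when the arm is good, so no such learner has sublinear regret in all instances. A learner that knows $\tau$ can sample the arm for $\sqrt\tau$ steps and then decide. Knowledge of the horizon therefore changes what is learnable.

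## 4 Unknown horizon case

### 4.1 The algorithm and main result

Fix an initial state $s_1$ and a learner $\sigma$ that does not know the horizon. A *$\sigma$-path* is a sequence $s_1,a_1,\dots,s_j,a_j$ in which $\sigma$ gives each action positive probability after the preceding history.

For a set $O$ of edges, let $Z(O)$ consist of the last pairs of all $\sigma$-paths whose edges lie in $O$. These are the pairs that $\sigma$ might play after some history assembled from $O$. The algorithm in Figure 1 lets $O$ be the set of edges seen so far and plays only pairs in $Z(O)$. The current state always has such a pair, since the path that justified the previous step can be extended.

> Input: $\sigma$, $s_1$.
>
> 1. Set $O\leftarrow\emptyset$ and $n\leftarrow4$.
> 2. Begin an epoch of $n$ steps. Set $N\leftarrow\lceil\log^2n\rceil$ and set a counter for every edge to zero.
> 3. Begin a period. Run a fresh copy of $\mathrm{Search}(n,Z(O))$ (Section 4.2) until the epoch ends or one of the following happens:
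>    - An edge outside $O$ is traversed. Add it to $O$ and set all counters to zero.
>    - An edge in $O$ whose counter is below $N$ is traversed. Increment its counter.
> 4. If the epoch has ended, double $n$ and go to step 2. Otherwise go to step 3.

Figure 1: The algorithm for an unknown horizon

**Theorem 1.** *Suppose that $\sigma$ does not know the horizon and has sublinear regret from $s_1$ in every stochastic instance. Then the algorithm in Figure 1 has sublinear regret from $s_1$ in every instance. In every polyhedral instance, its regret is at most $O(\sqrt\tau\log^7\tau)$.*

The hypothesis is also necessary, since stochastic instances are instances. Appendix D shows that the exponent $1/2$ cannot be improved in general, and that it can fail for sets that are not polytopes.

### 4.2 Searching for a policy

Let $\Lambda=\log^2n$ and $M=\lceil\sqrt n\rceil$. The procedure $\mathrm{Search}(n,Z)$ goes through the targets $u=1,1-1/M,\dots,0$. For each target, it runs one *trial* of every policy that chooses from $Z$ wherever $Z$ offers a pair. A trial continues from the current state. It fails, and the next one begins, as soon as its first $j$ steps have earned less than $ju-\Lambda\sqrt j$. A trial with target 0 never fails.

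**Lemma 1.** *Let $\mathrm{Search}(n,Z)$ run for $\ell\le n$ steps, and let $v\le1$. Suppose that one of its policies earns at least $jv-\Lambda\sqrt j$ in the first $j$ steps of any of its trials, whenever these steps exclude the last step of the run. Then the total reward is at least $\ell v-O(A^S\sqrt n\log^5n)$.*

### 4.3 Analysis

We first show that the allowed pairs never lose, in expectation, more than the adversary has given away.

By convexity, some elements of $\mathcal V(z)$ have a support that contains the support of every other element. We call these elements *full*. They are dense in $\mathcal V(z)$. For a set $D$ of pairs, let $\mathcal V_D$ be the family obtained from $\mathcal V$ by keeping only the full elements at the pairs in $D$. Write $g_D=g_{\mathcal V_D}$. This is the minimax gain when the adversary may make the possible edges of these pairs rare but may not close them. Let $D_t=\{z_1,\dots,z_t\}$.

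**Lemma 2.** *Under the hypothesis of Theorem 1, for every instance and adversary there is a submartingale $X_t\in[-SA,1]$ along the run of the algorithm such that*

$$X_1=g^*(s_1),\qquad X_t\le g^*(s_t),\qquad X_{t+1}-X_t=g_{D_t}(s_{t+1})-g_{D_t}(s_t).$$

Next we show that the allowed pairs always contain a good policy. Add an artificial state $\dagger$. For a distribution $q$ at the pair $z$, let $q^O$ be obtained by moving to $\dagger$ the mass of all edges $(z,s')\notin O$.

**Lemma 3.** *Assume the hypothesis of Theorem 1. Let $O$ be a set of edges that are possible in $\mathcal V$, and let $\epsilon>0$. There are a policy $\pi$ and a function $h$ with the following property. At every state $s$ where $Z(O)$ offers a pair, $z=(s,\pi(s))$ belongs to $Z(O)$ and*

$$g^*(s)-\epsilon+h(s)\le r(z)+q^Oh\qquad\text{for all }q\in\mathcal V(z).$$

*If the instance is polyhedral, this also holds with $\epsilon=0$.*

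## 5 Known horizon case

### 5.1 The exit condition and main result

A *component* of a kernel $P\in\mathcal U$ consists of a nonempty set $C$ of states and a set $E$ of pairs at those states. Under $P$, the pairs in $E$ must stay in $C$ and allow every state of $C$ to reach every other. We include the *trivial* components, with $C=\{s\}$ and $E=\emptyset$. The *internal gain* $c$ is the optimal gain using only $E$, and is $-\infty$ for a trivial component.

A *completion* is a kernel $P'\in\mathcal U$ that agrees with $P$ on $E$. Its gain is constant on $C$ and is at least $c$ there.

- The component is *final* if every completion has gain exactly $c$ on $C$.
- A *sure exit* is a pair $z\notin E$ at a state of $C$ that is gain-preserving in every completion.

The **exit condition** requires that every component of every $P\in\mathcal U$ be final or have a sure exit. In words, whenever it might pay to try something new, there is something new that is certain to do no lasting harm. The condition involves only stochastic kernels.

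**Theorem 2.** *For learners that are given the horizon, the following are equivalent.*

1. *Some learner has sublinear regret from every initial state in every stochastic instance.*
2. *The exit condition holds.*
3. *Some learner has sublinear regret from every initial state in every instance, and regret at most $O(\sqrt\tau\log^7\tau)$ from every initial state in every polyhedral instance.*

For polytopes $\mathcal U(z)$, this gives a dichotomy in the model of Lim et al. Either one learner has regret $\tilde O(\sqrt\tau)$ in all mixed instances, or every learner already fails to have sublinear regret in some stochastic instance.

**Corollary 1.** *Suppose that $g_P$ is constant across states for each $P\in\mathcal U$, as it is when every kernel is weakly communicating. Then statement 3 of Theorem 2 holds, even without knowledge of the horizon.*

*Proof.* Every pair is gain-preserving in every kernel. A component with a pair outside $E$ at one of its states therefore has a sure exit, and any other component is final. Since $g^*$ is constant, we can run the learner with horizons $4,8,16,\dots$ and add the regrets. $\square$

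**Proposition 1.** *Deciding the exit condition is coNP-hard, even if every $\mathcal U(z)$ is either a rational point or the set of all distributions on two given states.*

### 5.2 The algorithm

The algorithm uses a precision $\xi=1/k$, where $k=k(\tau)$ tends to infinity slowly. Appendix C.2 gives the exact choice. Let $\Gamma_k$ be a finite set of distributions such that every distribution is within $\xi/2$ of one of them, and let $N=\lceil\log^2\tau\rceil$.

The visits to each pair $z$ are divided into consecutive *batches* of $N$ visits. When a batch is complete, the point of $\Gamma_k$ nearest to its empirical distribution is added to a *record* $\Gamma(z)$. In this section, $O$ is the set of edges traversed at least $N$ times. The learner's knowledge $K$ consists of $O$ and the records.

Let $\mathcal B(z)$ be the set of elements of $\mathcal U(z)$ within $2\xi$ of some point of $\Gamma(z)$. A component $(C,E)$ of a kernel $P$ is *observed* if, for every $z\in E$, the distribution $P_z$ lies in $\mathcal B(z)$ and uses only edges in $O$. Let $Z(K)$ be the set of all sure exits of observed components. Trivial components are always observed and never final, so under the exit condition $Z(K)$ offers a pair at every state.

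> Input: $\mathcal U$, $r$, $\tau$.
>
> 1. Set $O$ and all records to be empty.
> 2. Begin a period. Run a fresh copy of $\mathrm{Search}(\tau,Z(K))$ until an edge outside $O$ is traversed or a completed batch gives a point that is not yet in its record.
> 3. Update $K$ and go to step 2.

Figure 2: The algorithm for a known horizon

### 5.3 Analysis

The next lemma shows that a sure exit stays safe even if the adversary later abandons the behavior that was observed.

**Lemma 4.** *For every instance there is a function $\omega$, with $\omega(\rho)\to\omega(0)=0$ as $\rho\to0$, for which the following holds. Let $(C,E)$ be a component of $P\in\mathcal U$. Suppose that $g^*$ equals a constant $v$ on $C$, and that $P_z$ is within $\rho$ of $\mathcal V(z)$ for every $z\in E$. Then:*

*(a) every sure exit $z$ satisfies $qg^*\ge v-\omega(\rho)$ for all $q\in\mathcal V(z)$;*

*(b) if the component is final, its internal gain is at least $v-\omega(\rho)$.*

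The requirement that $g^*$ be constant on $C$ explains the threshold $N$ for edges. Under safe play $g^*(s_t)$ is a bounded submartingale with finitely many values, so it rarely changes. With high probability, a frequently used edge therefore joins states of equal minimax gain.

## 6 Conclusion

In the two settings studied here, the obstacles to learning a robust MDP are already present in its stochastic instances. This holds even though the adversary can cause losses that are never recovered.

We have not settled the case of a known horizon with a single prescribed initial state. It also remains open how much the adversary adds to the regret when linear regret is unavoidable.

## A Preliminaries

We use the following facts about a finite MDP with kernel $P$ [Puterman, 1994, Chapter 9].

- Every pair $z=(s,a)$ satisfies $P_zg_P\le g_P(s)$.
- Some policy attains $g_P$ from all states and uses only gain-preserving pairs.
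- There is a function $b$ with $r(z)+P_zb\le g_P(s)+b(s)$ for all pairs.

Hence, under any learner, $g_P(s_t)$ is a supermartingale, and for every interval $I$ of steps,

$$\mathbb E\sum_{t\in I}r(z_t)\le\mathbb E\sum_{t\in I}g_P(s_t)+\mathrm{sp}(b).\tag{1}$$

### A.1 Gains of families

**Lemma 5.** *Let $\mathcal R$ and $\mathcal R'$ be families.*

*(a) For every $\eta>0$ there is $P\in\mathcal R$ with $g_P\le g_{\mathcal R}+\eta$ at all states.*

*(b) Suppose that the families differ only at pairs whose state lies in $C$. If $d\ge0$ and $g_{\mathcal R'}\le g_{\mathcal R}+d$ on $C$, then this inequality holds at all states.*

*(c) If $z=(s,a)$ is gain-preserving in every $P\in\mathcal R$, then $qg_{\mathcal R}\ge g_{\mathcal R}(s)$ for all $q\in\mathcal R(z)$.*

*Proof.* We first show how to glue two kernels $P^1,P^2$ with gains $g_1,g_2$. Given a shift $d\ge0$, let $u=\min\{g_1,g_2+d\}$. A state has type 1 if $u=g_1$ there, and type 2 otherwise. Let $P$ use $P^i$ at all pairs of the states of type $i$. We claim that $g_P\le u$.

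Every pair $z=(s,a)$ satisfies $P_zu\le u(s)$. Under an optimal policy for $P$, the process $u(s_t)$ is thus a supermartingale, and $u$ is constant on each recurrent class.

Suppose that a recurrent class contains a state $s$ of type 1. Its successors satisfy $g_1(s')\ge u(s')=g_1(s)$, while their average of $g_1$ is at most $g_1(s)$. So $g_1(s')=u(s')$, and they also have type 1. Every recurrent class therefore has a single type $i$, and its average reward is at most $g_i\le u$. The supermartingale property now gives $g_P\le u$.

For (a), choose for each state a kernel that is within $\eta$ of the infimum there. Glue these kernels successively with shift 0.

For (b), choose $P^1\in\mathcal R'$ and $P^2\in\mathcal R$ by (a), and glue them with shift $d+\eta$. All states of $C$ have type 1, so the result lies in $\mathcal R'$. Hence $g_{\mathcal R'}\le g_{\mathcal R}+d+2\eta$. Let $\eta\to0$.

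For (c), choose $P$ by (a), and let $P'$ be $P$ with $P_z$ replaced by $q$. Put $d=g_{P'}(s)-g_{\mathcal R}(s)\ge0$. Then $g_{P'}(s)\le g_P(s)+d$, so (b) applied to the two single kernels gives $g_{P'}\le g_P+d$ everywhere. Therefore

$$g_{\mathcal R}(s)+d=g_{P'}(s)=qg_{P'}\le qg_{\mathcal R}+\eta+d.$$

Let $\eta\to0$. $\square$

### A.2 A robust Bellman inequality

Consider an auxiliary game on $m$ states. Each state has a nonempty finite set of allowed pairs. Each allowed pair has a payoff $f(z)\in[-1,1]$ and a nonempty compact set $\mathcal W(z)$ of distributions. A component $(C,E)$ of a kernel is a *bottom* component if $E$ consists of all allowed pairs at the states of $C$.

**Lemma 6.** *Suppose that in every bottom component of every $P\in\mathcal W$ the optimal average payoff is nonnegative. For each $\epsilon>0$ there are an allowed policy $\pi$ and a function $h$ such that*

$$h(s)\le f(z)+\epsilon+qh\qquad\text{for all }s,\ z=(s,\pi(s)),\ q\in\mathcal W(z).$$

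*If all $\mathcal W(z)$ are finite and all their positive probabilities are at least $\mu$, one can take $\epsilon=0$ and $\mathrm{sp}(h)\le2m\mu^{-m}$.*

*Proof.* For $\gamma\in(0,1)$, let $h_\gamma$ be the unique solution of

$$h(s)=\min\Big\{0,\ \max_{z\text{ allowed at }s}\big[f(z)+\epsilon+\gamma\min_{q\in\mathcal W(z)}qh\big]\Big\}.$$

Let the kernel $P^\gamma$ attain the inner minima. If $h_\gamma$ stays bounded as $\gamma\to1$, any limit point, together with a maximizing policy, has the required property.

Let $\epsilon>0$, and suppose that $\min h_\gamma\to-\infty$ along a sequence $\gamma\to1$. Pass to a subsequence on which $P^\gamma\to P$ and $u_\gamma=h_\gamma-\min h_\gamma$ converges to some $u\in[0,\infty]^m$. The set $Y=\{s:u(s)<\infty\}$ is nonempty. For $s\in Y$ we eventually have $h_\gamma(s)<0$, so every allowed pair $z$ at $s$ satisfies

$$u_\gamma(s)\ge f(z)+\epsilon+\gamma P^\gamma_zu_\gamma-(1-\gamma)\min h_\gamma\ge f(z)+\epsilon+\gamma P_z^\gamma u_\gamma.$$

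In the limit, $P_z$ is supported on $Y$ and $u(s)\ge f(z)+\epsilon+P_zu$. Thus $Y$ contains a bottom component of $P$ with optimal average payoff at most $-\epsilon$, a contradiction.

Now let the sets be finite and $\epsilon=0$. Fix $\gamma$ and write $P=P^\gamma$. In each bottom component of $P$, choose a recurrent class of some policy with nonnegative average payoff, and choose a root in that class. Let $\pi'$ follow those policies in those classes, and shortest paths to the classes elsewhere. The expected time to reach a root is at most $m\mu^{-m}$.

Let $b(s)$ be the expected payoff collected from $s$ before reaching a root, with $b=0$ at the roots. For $z=(s,\pi'(s))$ we have $b(s)\le f(z)+P_zb$. This is an equality off the roots, and at a root it says that a return cycle has nonnegative expected payoff.

Hence $b'=b-\max b$ is nonpositive and satisfies $b'(s)\le f(z)+\gamma P_zb'$. With the kernel fixed at $P$, the equation for $h_\gamma$ defines a monotone contraction, and $b'$ lies below its own image. Therefore $0\ge h_\gamma\ge b'\ge-2m\mu^{-m}$. $\square$

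### A.3 Two probability estimates

Consider a fixed interval of $n$ steps. For every pair, every state $s'$, and every run of $j$ consecutive visits to that pair, we require

$$\Big|\sum_{t\text{ in the run}}\big(\mathbf 1\{s_{t+1}=s'\}-q_t(s')\big)\Big|\le\sqrt{2j\log n}.\tag{2}$$

By the Azuma–Hoeffding inequality and a union bound, this fails with probability at most $2S^2An^{-2}$.

Suppose that (2) holds and that $j$ consecutive steps use only edges in a set $O$. Telescoping, and then grouping the steps by pair and next state, gives for every function $h$

$$\sum_t\big(q_t^Oh-h(s_t)\big)\le\mathrm{sp}(h)\big(1+S^2A\sqrt{2j\log n}\big).\tag{3}$$

**Lemma 7.** *Let $X$ be a submartingale in an interval of length $L$, whose nonzero increments have absolute value at least $\kappa>0$. The probability that it changes at least $i\lceil2L^2/\kappa^2\rceil$ times is at most $2^{-i}$. In particular, it changes at least $\log^2n$ times with probability $O(n^{-2})$.*

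*Proof.* Shift $X$ into $[0,L]$. Given the past, the expected increase of $X^2$ in one step is at least $\kappa^2$ times the probability of a change. The conditional expected number of changes after any stopping time is thus at most $L^2/\kappa^2$. Apply Markov's inequality $i$ times in succession. $\square$

## B Proofs for Section 4

We need one consequence of the hypothesis on $\sigma$.

> **(H)** Suppose that a finite history ending in state $s$ has positive probability under $\sigma$ and $P\in\mathcal U$. Given this history, the expected reward in the next $\tau$ steps is at least $\tau g_P(s)-o(\tau)$. Moreover, every pair that $\sigma$ may play next is gain-preserving in $P$.

Indeed, by (1), the expected reward after any history of the same length is at most $\tau$ times the gain of its last state, plus $O(1)$. The average of these gains is at most $g_P(s_1)$. A shortfall of order $\tau$ after our history, along any subsequence, would therefore contradict sublinear regret. By (1) again, playing a pair that is not gain-preserving causes such a shortfall.

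### B.1 Proof of Lemma 1

*Proof.* We may assume $v\ge0$. Let $u^*$ be the largest target not exceeding $v$. The trial of the given policy with target $u^*$ cannot fail before the last step, so no lower target is used.

A trial of length $j$ with target $u^*+i/M$ had not failed after $j-1$ steps. Its reward therefore falls short of $ju^*$ by at most $1+\Lambda\sqrt j-ji/M$. This is at most $1+\Lambda\sqrt n$ for $i=0$, and at most $1+\Lambda^2M/(4i)$ for $i\ge1$.

There are at most $A^S$ trials for each $i\le M$. Summing, and adding $\ell(v-u^*)\le\sqrt n$, proves the lemma. $\square$

### B.2 Proof of Lemma 2

*Proof.* Let $D_0=\emptyset$ and $\delta_t=g_{D_t}(s_t)-g_{D_{t-1}}(s_t)$. The families $\mathcal V_{D_t}$ decrease with $t$, so $\delta_t\in[0,1]$. At most $SA$ of these numbers are nonzero. Define

$$X_t=g_{D_{t-1}}(s_t)-\sum_{i<t}\delta_i=g_{D_t}(s_t)-\sum_{i\le t}\delta_i.$$

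This gives the stated initial value, range and increments.

The families $\mathcal V_{D_t}$ and $\mathcal V_{D_{t-1}}$ differ only at the state $s_t$. By Lemma 5(b), $g_{D_t}\le g_{D_{t-1}}+\delta_t$ at all states. Hence $g_{D_t}\le g^*+\sum_{i\le t}\delta_i$, and so $X_t\le g^*(s_t)$.

The pair $z_t$ ends a $\sigma$-path made of edges that have already been traversed. Almost surely, each of these edges is possible in $\mathcal V$. Since its pair is in $D_t$, it has positive probability under every $P\in\mathcal V_{D_t}$. By (H), $z_t$ is gain-preserving in every such $P$.

Lemma 5(c) now gives $qg_{D_t}\ge g_{D_t}(s_t)$ for every full $q\in\mathcal V(z_t)$. By density, the inequality holds for every $q\in\mathcal V(z_t)$, including $q_t$. Thus $X$ is a submartingale. $\square$

### B.3 Proof of Lemma 3

*Proof.* We apply Lemma 6 on the states where $Z(O)$ offers a pair, together with $\dagger$. The state $\dagger$ is absorbing with payoff 0. The other allowed pairs are those of $Z(O)$, with

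$$f(z)=r(z)-g^*(s),\qquad\mathcal W(z)=\{q^O:q\in\mathcal V(z)\}.$$

These distributions stay in the chosen state set, because a $\sigma$-path can be extended along any edge of its last pair that lies in $O$.

Let $(C,E)$ be a bottom component of some kernel, with $C\ne\{\dagger\}$. Its pairs send no mass to $\dagger$, so their distributions $P_z$ lie in $\mathcal V(z)$ and use only edges in $O$. Extend these distributions to a kernel $P'\in\mathcal V$ by choosing a full element at every other pair.

Some $\sigma$-path with edges in $O$ reaches $C$. Cut it at its first entry into $C$. The resulting history uses only pairs at states outside $C$, so it has positive probability under $\sigma$ and $P'$.

After this history, $\sigma$ plays only pairs in $E$. Indeed, as long as all edges so far lie in $O$ and the state lies in $C$, the next pair belongs to $Z(O)$ and hence to $E$. The next edge then again lies in $O$ and ends in $C$.

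By (H), the internal gain of the component is at least the common value of $g_{P'}$ on $C$. That value is at least $\max_{s\in C}g^*(s)$. The optimal average of $f$ in the component is therefore nonnegative, and Lemma 6 applies.

In a polyhedral instance, use only the vertices of $\mathcal V(z)$ to define $\mathcal W(z)$. Lemma 6 then gives $\epsilon=0$, and the inequality extends to $\mathcal V(z)$ by linearity. $\square$

### B.4 Proof of Theorem 1

*Proof.* Fix $\epsilon>0$, or $\epsilon=0$ if the instance is polyhedral. There are finitely many sets $O$, so the functions in Lemma 3 have a common bound on their span. There are also finitely many functions $g_D$, so Lemma 7 applies to the process $X$ of Lemma 2.

Call an epoch of length $n$ *good* if (2) holds in it and $X$ changes fewer than $N$ times in it. This has probability $1-O(n^{-2})$. Every epoch has at most $(S^2A+1)(S^2AN+1)=O(\log^2n)$ periods.

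Consider a step in a good epoch that is not the last step of its period. Its edge has already been traversed $N$ times in this epoch since $O$ last changed. The set $D_t$ was the same at all these steps, so the increment of $X$ was also the same. This increment must be zero. Thus $X_t$ has one value $x$ at all steps of the period.

Let $\pi$ and $h$ be given by Lemma 3 for the current $O$. Consider the first $j$ steps of a trial of $\pi$, excluding the last step of the period. Sum the inequality of Lemma 3 over these steps, and use (3) and $g^*(s_t)\ge x$. For all sufficiently large $n$,

$$\sum_t r(z_t)\ge j(x-\epsilon)-\mathrm{sp}(h)\big(1+S^2A\sqrt{2j\log n}\big)\ge j(x-\epsilon)-\Lambda\sqrt j.$$

We may therefore apply Lemma 1 to each period. Over the first $\ell$ steps of a good epoch, for any $\ell\le n$, this gives

$$\sum_t\big(X_t-r(z_t)\big)\le\epsilon\ell+O(\sqrt n\log^7n).$$

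In any epoch the same sum is at most $n$. Since $\mathbb EX_t\ge g^*(s_1)$, taking expectations and summing over the epochs yields

$$\Delta(\tau)\le\epsilon\tau+O(\sqrt\tau\log^7\tau),$$

where the constant may depend on $\epsilon$. Both claims follow. $\square$

## C Proofs for Section 5

Given an instance, call a pair $z=(s,a)$ *safe* if $qg^*\ge g^*(s)$ for all $q\in\mathcal V(z)$. Since there are finitely many pairs, there is $\kappa>0$ such that every unsafe pair has some $q\in\mathcal V(z)$ with $qg^*\le g^*(s)-\kappa$.

### C.1 Proof of Lemma 4

*Proof.* We first construct nearly optimal policies that use only safe pairs.

Let $(C_0,E_0)$ be a component of some $Q\in\mathcal V$, possibly trivial, such that $E_0$ consists of all safe pairs at $C_0$. A safe pair at a state maximizing $g^*$ on $C_0$ leads only to other such states. By connectivity, $g^*$ equals a constant $v_0$ on $C_0$.

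Define $Q'\in\mathcal V$ as follows.

- On $E_0$, it agrees with $Q$.
- At each unsafe pair at $C_0$, it uses a distribution $q$ with $qg^*\le v_0-\kappa$.
- At all other states, it agrees with a kernel $Q''\in\mathcal V$ satisfying $g_{Q''}\le g^*+\kappa/2$, which exists by Lemma 5(a).

The gain of $Q'$ equals a constant $y_0\ge v_0$ on $C_0$. By Lemma 5(b),

$$g_{Q'}\le g_{Q''}+y_0-v_0\le g^*+\kappa/2+y_0-v_0.$$

Every unsafe pair $z$ at $C_0$ thus has $Q'_zg_{Q'}\le y_0-\kappa/2$. An optimal policy for $Q'$ must use only $E_0$ on $C_0$. It follows that $E_0$ is nonempty and that the internal gain is $y_0\ge v_0$.

In particular, every state has a safe pair, since otherwise it would give a trivial component of this kind. Lemma 6 now applies to the safe pairs, with $\mathcal W=\mathcal V$ and $f(z)=r(z)-g^*(s)$. For every $\epsilon>0$ it gives a policy $\pi_\epsilon$ using safe pairs, and a function $h_\epsilon$. Define

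$$\omega(\rho)=\inf_{\epsilon>0}\big(\epsilon+\rho\,\mathrm{sp}(h_\epsilon)\big).$$

Then $\omega(\rho)\to\omega(0)=0$.

We turn to the component in the statement. Let $\mathcal R$ be the family with sets $\{P_z\}$ on $E$ and $\mathcal V(z)$ elsewhere. Every $P'\in\mathcal R$ is a completion, so $g_{\mathcal R}$ equals a constant $y$ on $C$.

Under $\pi_\epsilon$ and any such $P'$, the process $g^*(s_t)$ is a submartingale. Pairs in $E$ leave its value unchanged, and the other pairs used are safe and have distributions in $\mathcal V$. Moreover, every pair $z=(s,\pi_\epsilon(s))$ satisfies

$$r(z)+P'_zh_\epsilon\ge g^*(s)+h_\epsilon(s)-\epsilon-\rho\,\mathrm{sp}(h_\epsilon).$$

Summing along the trajectory gives $g_{P'}\ge g^*-\omega(\rho)$. Hence $y\ge v-\omega(\rho)$. If the component is final, its internal gain equals $y$, which proves (b).

For (a), let $z$ be a sure exit and $q\in\mathcal V(z)$. Lemma 5(c) and then Lemma 5(b) give

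$$y\le qg_{\mathcal R}\le qg^*+\max\{y-v,0\}.$$

Therefore $qg^*\ge\min\{y,v\}\ge v-\omega(\rho)$. $\square$

### C.2 Proof of Theorem 2

*Proof.* Statement 3 clearly implies statement 1.

**Statement 1 implies statement 2.** Take a component $(C,E)$ that is not final, and start the learner at some $s\in C$. Let $T$ be the first step at which it plays a pair outside $E$. The law of $(T,z_T)$ is the same under all completions. For even $\tau$, put $\alpha_\tau=\Pr(T\le\tau/2)$.

If the component is trivial, then $\alpha_\tau=1$. Otherwise, take a completion with gain $y>c$ on $C$. We bound the expected reward in three parts.

- The steps before $T$ in the first half earn at most $c\tau/2+O(1)$. This follows from the Bellman inequality behind (1), applied to the MDP restricted to $E$ and stopped at $T$.
- The remaining steps of the first half earn at most $\alpha_\tau\tau/2$.
- The second half earns at most $y\tau/2+O(1)$, by (1).

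Sublinear regret thus forces $\liminf\alpha_\tau\ge y-c>0$.

In either case, there are a pair $z\notin E$ at $C$ and $\beta>0$ such that $\Pr(T\le\tau/2,\ z_T=z)\ge\beta$ for infinitely many $\tau$. Suppose that some completion $P'$ has $d=g_{P'}(s)-P'_zg_{P'}>0$. For those horizons, $\mathbb Eg_{P'}(s_t)\le g_{P'}(s)-\beta d$ whenever $t>\tau/2$. By (1), the regret in $P'$ is at least $\beta d\tau/2-O(1)$, a contradiction. So $z$ is a sure exit.

**Statement 2 implies statement 3.** We analyze the algorithm in Figure 2 in four steps.

*Step 1: auxiliary games and the choice of $k$.* Fix $k$ and a possible value of $K$. Form a game on the original states and an absorbing state $\dagger$ with payoff 0. Its allowed pairs are $Z(K)$, with sets $\{q^O:q\in\mathcal B(z)\}$. A pair whose set would be empty moves to $\dagger$ with certainty.

Every bottom component other than $\{\dagger\}$ is an observed component. It has no sure exit, since a sure exit would belong to $Z(K)$ and hence to the component itself. By the exit condition, it is final.

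Partition the states into *regions*, connected by edges of $O$ with directions ignored. Let $v_K(s)$ be the infimum of the internal gains of the observed final components in the region of $s$, or 1 if there are none. Lemma 6 applies with $f(z)=r(z)-v_K(s)$ and $\epsilon=\xi$. It gives a policy $\pi$ choosing from $Z(K)$ and a function $h$ with

$$v_K(s)-\xi+h(s)\le r(z)+q^Oh\qquad\text{for }z=(s,\pi(s)),\ q\in\mathcal B(z).\tag{4}$$

For each $k$ there are finitely many values of $K$. Let $H_k$ be the largest span of the resulting functions. It does not depend on the instance. We choose $k(\tau)$ as the largest $k$ with

$$\max\{k,H_k,|\Gamma_k|\}\le\log\log\tau,$$

or 1 if there is none. Then $k(\tau)\to\infty$, and the number of periods is at most $S^2AN+SA|\Gamma_k|+1=O(\log^2\tau)$.

*Step 2: safety.* Fix an instance. Take $\tau$ large enough that $S\sqrt{2\log\tau/N}\le\xi/2$ and $\omega(3\xi)<\kappa$.

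Let $T$ now be the first step before which $Z(K)$ contains an unsafe pair. Then $X_t=g^*(s_{\min\{t,T\}})$ is a submartingale with finitely many values. Call the run *good* if (2) holds with $n=\tau$ and $X$ changes fewer than $N$ times. By Appendix A.3, this has probability $1-O(\tau^{-2})$. Assume that the run is good.

Let $\bar q$ be the average of the distributions $q_t$ in a completed batch of the pair $z$. By convexity, $\bar q\in\mathcal V(z)$. By (2), it is within $\xi$ of the point recorded for that batch. Consequently, every element of $\mathcal B(z)$ is within $3\xi$ of $\mathcal V(z)$.

Suppose that $T\le\tau$. Every edge then in $O$ has been traversed $N$ times before step $T$, so it joins states with the same value of $g^*$. Thus $g^*$ is constant on each region, and in particular on each observed component. Lemma 4(a) and $\omega(3\xi)<\kappa$ show that all pairs in $Z(K)$ are safe, a contradiction.

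Hence $T>\tau$. The same argument shows that $g^*$ is constant on each region throughout the run. All steps of a period are taken in one region, so $X_t=g^*(s_t)$ has one value $x$ during the period. By Lemma 4(b), $v_K\ge x-\omega(3\xi)$ on that region.

*Step 3: rewards.* Consider the first $j$ steps of a trial of the policy in (4), excluding the last step of the period. A batch lying entirely among these steps did not enlarge its record, so its average $\bar q$ lies in $\mathcal B(z)$. By linearity, (4) holds with $q=q_t$ when summed over such a batch.

At most $\min\{j,2SAN\}\le\sqrt{2SANj}$ steps lie outside these batches. At each of them, (4) is violated by at most $\mathrm{sp}(h)+1$. Together with (3), this shows that the $j$ steps earn at least

$$j\big(x-\omega(3\xi)-\xi\big)-O\big((\mathrm{sp}(h)+1)\sqrt j\log\tau\big).$$

Since $\mathrm{sp}(h)=o(\log\tau)$, the last term is at most $\Lambda\sqrt j$ for large $\tau$. Apply Lemma 1 to every period. Runs that are not good add $O(1/\tau)$ to $\mathbb E\sum_t(X_t-r(z_t))$, and $\mathbb EX_t\ge g^*(s_1)$. Therefore

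$$\Delta(\tau)\le\big(\omega(3\xi)+\xi\big)\tau+O(\sqrt\tau\log^7\tau),$$

which is sublinear.

*Step 4: polyhedral instances.* We replace (4) by an exact inequality. Suppose that $\mathcal V(z)$ has $m$ vertices. Let $\mathcal L(z)$ be the finite set of their convex combinations whose weights are multiples of $1/(mk)$.

Every $q\in\mathcal V(z)$ is a convex combination of points of $\mathcal L(z)$ within $\xi$ of $q$. To see this, round its weights randomly to adjacent multiples of $1/(mk)$, preserving their sum and their expectations.

Repeat Step 1 with $\mathcal L(z)\cap\mathcal B(z)$ in place of $\mathcal B(z)$, and with $f(z)=r(z)-g^*(s)$. Bottom components other than $\{\dagger\}$ are again observed and final. Their distributions now lie in $\mathcal V$, so on a good run Lemma 4(b), with $\rho=0$, verifies the hypothesis of Lemma 6.

All positive probabilities in this game are at least a constant times $1/k$. The finite case of Lemma 6 gives a policy $\pi$ and a function $h$ with $\mathrm{sp}(h)=O(k^{S+1})=o(\log\tau)$ and

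$$g^*(s)+h(s)\le r(z)+q^Oh\qquad\text{for }z=(s,\pi(s)),\ q\in\mathrm{conv}\big(\mathcal L(z)\cap\mathcal B(z)\big).$$

Each batch average used in Step 3 lies in $\mathcal V(z)$ and is within $\xi$ of the record, so it belongs to this convex hull. Step 3 now gives $\Delta(\tau)\le O(\sqrt\tau\log^7\tau)$. $\square$

### C.3 Proof of Proposition 1

*Proof.* Take a graph with $m$ edges and an integer $1\le k\le m$. It is coNP-hard to decide whether every cut has at most $k$ edges.

Create absorbing states *win* and *lose*, with rewards 1 and 0. All other rewards are 0. Each vertex becomes a state with one action, leading by an arbitrary distribution to *win* or *lose*. Each graph edge becomes a state with one action, leading by an arbitrary distribution to one of its endpoints. A root has two actions.

- *Left* moves with probability $1/2$ to a uniformly random edge state, and otherwise to *lose*.
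- *Right* moves with probability $1/2$ to a uniformly random endpoint of a uniformly random edge, with probability $k/(4m)$ to *win*, and otherwise to *lose*.

The only nontrivial components are the absorbing states, which are final. At a state with one action, that action is a sure exit of the trivial component. The exit condition therefore holds exactly when one root action is optimal in every kernel.

Let $x_i$ be the probability that vertex $i$ moves to *win*. When all $x_i=0$, *right* is strictly better, so it is the only candidate. For given $x$, the largest advantage of *left* over the choices at the edge states is

$$\frac1{4m}\Big(\sum_{\{i,j\}\text{ an edge}}|x_i-x_j|-k\Big).$$

By convexity, its maximum is attained with every $x_i\in\{0,1\}$. It is nonpositive exactly when every cut has at most $k$ edges. $\square$

## D Sharpness of the rate

**The exponent $1/2$.** Take one state with two arms. Consider the two mixed instances in which one arm is stochastic with success probability $1/2$ and the other is adversarial. At horizon $\tau$, let the adversary use success probability $1/2-\tau^{-1/2}$. The Kullback–Leibler divergence between the two resulting processes is bounded. The usual two-point argument for bandits gives regret $\Omega(\sqrt\tau)$ in at least one of the two instances.

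**Curved sets.** Fix an integer $m\ge4$. There are three states $x,y,w$, each with one action, and their rewards are $1,0,1$. State $y$ returns to $x$, and $w$ is absorbing. From $x$, the process moves to $y$ with probability $1/2+u$, moves to $w$ with probability $p$, and otherwise stays. The adversary chooses from the compact convex set

$$0\le u\le1/4,\qquad u^m\le p\le1/4.$$

A kernel with $p>0$ has gain 1. The only kernel with $p=0$ has gain $2/3$ from $x$, so $g^*(x)=2/3$.

For large $\tau$, let $u=\tau^{-1/(m-2)}$ and $p=u^m$. The process reaches $w$ within $\tau$ steps with probability at most $u^2$. Its expected average reward is therefore at most

$$\frac1{3/2+u}+u^2+O(1/\tau)=\frac23-\Omega(u).$$

Thus $\Delta(\tau)=\Omega(\tau^{1-1/(m-2)})$, although the learner has no decisions to make. No fixed exponent below 1 holds for all compact convex uncertainty sets.
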